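# Nonparametric comparison of time trends that run on different clocks: minimax rates under unknown time warping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two epidemics may pass through the same stages at different speeds. Can noisy data tell a difference in timing from a difference in shape? We answer this question for trends of smoothness $s>0$ and unknown time transformations of smoothness $r\ge1$. For every $(s,r)$, we determine, up to logarithms, the minimax rate for testing equality after alignment and for estimating the distance after alignment. For $s\le(r+1)/2$, the distance has exact minimax rate $T^{-2s/(4s+1+1/r)}$, where $T$ is the sample size. If only the slope of the transformation is restricted, as in dynamic time warping, the distance is exactly as hard to estimate as the trends themselves.

**Key words:** curve registration; dynamic time warping; minimax testing; simultaneous inference; time trend.

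**JEL classifications:** C12; C14; C23.

## 1 Introduction

When the infection curves of two countries disagree, there are two possible explanations. The outbreaks may have taken different courses, or they may have taken the same course at a different pace. A higher peak is a difference of the first kind, and a slower descent from the same peak is one of the second. This paper determines how accurately the two can be separated.

Khismatullina and Vogt (2020) model the daily count $X_{it}$ of country $i$ by a trend $\lambda_i(t/T)$ plus noise. They test the hypotheses $\lambda_i=\lambda_j$ on $\mathcal I_k$ simultaneously over pairs $(i,j)$ and intervals $\mathcal I_k$. To synchronize the series, they start each one at its 100th case. This fixes the origin of each country's clock but not its speed. We treat the clock as an unknown function. With $f_i$ denoting the trend on a variance-stabilized scale, we consider
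$$H_0^{(ijk)}:\quad\text{there is }\gamma\in\Gamma\text{ such that }f_i=f_j\circ\gamma\text{ on }\mathcal I_k,$$
where $\Gamma$ is a nonparametric class of increasing maps, called warps. Departures from the hypothesis are measured by the aligned distance
$$d_{\mathcal I}(f,g)=\min_{\gamma\in\Gamma}\Big\{\int_{\mathcal I}\big(f(x)-g(\gamma(x))\big)^2dx\Big\}^{1/2}.\tag{1.1}$$

Suppose that the trends have Hölder smoothness $s$ and the warps have Hölder smoothness $r$. We show that the problem is governed by the rate
$$\rho_T=\begin{cases}T^{-2s/(4s+1+1/r)}&\text{if }s\le(r+1)/2,\\ T^{-r/(2r+1)}&\text{if }(r+1)/2\le s\le r,\\ T^{-s/(2s+1)}&\text{if }s\ge r.\end{cases}\tag{1.2}$$
On the positive side, we construct estimators with the following guarantee, even for exponentially many comparisons:

> *With probability at least $1-\alpha$, all aligned distances are estimated to within $C\rho_T$. In particular, no rejection of $H_0^{(ijk)}$ can be explained by an admissible change of clock.*

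On the negative side, no test or estimator improves on $\rho_T$ by more than a logarithmic factor, even for a single comparison. If $s\le(r+1)/2$ or $r=1$, no estimator of the distance improves on it by more than a constant.

Aligning curves before comparing them is a basic operation in functional data analysis; see Sakoe and Chiba (1978), Härdle and Marron (1990), Wang and Gasser (1997) and Marron et al. (2015). The multiscale tests of Khismatullina and Vogt (2020, 2022) take the alignment as given. In that case, the optimal $L^2$ separation rate is $T^{-2s/(4s+1)}$ (Ingster and Suslina, 2003). The work closest to ours is Collier (2012); see also Collier and Dalalyan (2015). It shows that an unknown *shift* costs at most a logarithmic factor. We are not aware of earlier minimax rates for this problem with an infinite-dimensional class of warps. By (1.2), such a class costs a power of $T$ for every finite $r$.

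The proofs draw on several earlier ideas. The random warp used for $r>1$ is a smooth relative of the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998), which Arias-Castro et al. (2008) applied to minimax detection. Second moment calculations for an unknown matching appear in Elimelech and Huleihel (2024). For $r=1$, we use the nested periodic patterns that Feldman (1976) introduced in ergodic theory, and show that random phases make them indistinguishable in noise. For $s>(r+1)/2$, we adapt the moment matching arguments of Lepski et al. (1999) and Juditsky and Nemirovski (2002).

Section 2 specifies the model. Section 3 constructs the test and summarizes its properties, and Section 4 discusses the consequences for epidemic trends. The formal statements and all proofs are in the Appendix.

## 2 Model setting

We observe
$$dY_i(x)=f_i(x)\,dx+T^{-1/2}dW_i(x),\qquad x\in[0,1],\quad1\le i\le n,\tag{2.1}$$
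where the $W_i$ are independent standard Brownian motions. For $s>0$ and $m=\lceil s\rceil-1$, write
$$[f]_s=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^{s-m}}.$$
Fix $u_0\in C^\infty[0,1]$ with $u_0(0)=u_0(1)=0$, $|u_0'|\le1$ and $u_0'=1$ on $[0,1/4]$. Two conditions are in force throughout.

**(C1)** The trends belong to $\mathcal H=\{f:\|f\|_\infty\le L,\ [f]_s\le L\}$, where $s,L>0$.

**(C2)** The class of warps is
$$\Gamma=\{\mathrm{id}+u:\ u(0)=u(1)=0,\ [u]_1\le\kappa,\ [u]_r\le\Lambda\},$$
where $r\ge1$, $0<\kappa\le1/2$ and $\Lambda\ge2\kappa[u_0]_r$.

Under (C2), every warp is an increasing bijection of $[0,1]$ with slopes in $[1/2,3/2]$. The class $\Gamma$ is compact, so the minimum in (1.1) is attained, and $H_0^{(ijk)}$ is equivalent to $d_{\mathcal I_k}(f_i,f_j)=0$. For $r=1$, only the slope is restricted. The lower bound on $\Lambda$ ensures that the slope restriction is not redundant. We abbreviate $d=d_{[0,1]}$.

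Model (2.1) is the Gaussian limit of the Poisson count model. Consider independent observations $X_t\sim\text{Poisson}(\lambda(t/T))$, $1\le t\le T$, where $\lambda$ lies in a Hölder ball of order $s>1/2$ and takes values in a fixed compact subset of $(0,\infty)$. By Grama and Nussbaum (1998), the Le Cam distance between this experiment and $dY=2\sqrt\lambda\,dx+T^{-1/2}dW$ tends to zero. For fixed $n$ and $s>1/2$, our results therefore carry over to counts with intensities $\lambda_i=(f_i+2L)^2/4$, with randomized procedures and error probabilities changed by $o(1)$. The relation $f_i=f_j\circ\gamma$ then means $\lambda_i=\lambda_j\circ\gamma$.

## 3 The test

Let $\mathcal M$ be a set of $p$ triples $(i,j,k)$ with $i\ne j$, where each $\mathcal I_k\subseteq[0,1]$ is an interval of positive length. Put
$$q=\max\Big\{\frac{r+1}{2r},\ \min\Big(\frac sr,1\Big)\Big\},\qquad N=\big\lceil T^{1/(2s+q)}\big\rceil.$$
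Then (1.2) reads $\rho_T=T^{-s/(2s+q)}$. For $T\ge1$, we have $N^{-s}\le\rho_T$ and $N^q/T\le2\rho_T^2$.

### 3.1 Construction of the test statistics

Divide $[0,1]$ into $N$ equal cells. Let $\mathcal V$ be the space of functions that are polynomials of degree less than $\lceil s\rceil$ on each cell, and let $(e_\nu)$ be an orthonormal basis of $\mathcal V$. The estimator $\hat f_i=\sum_\nu e_\nu\int e_\nu\,dY_i$ has pointwise variance $V=T^{-1}\sum_\nu e_\nu^2$. For a given warp, we estimate the squared distance by
$$\hat Q_{ijk}(\gamma)=\int_{\mathcal I_k}\big\{(\hat f_i-\hat f_j\circ\gamma)^2-V-V\circ\gamma\big\}.$$

By Kolmogorov and Tikhomirov (1959), for each $\delta\in(0,1]$ the class $\Gamma$ contains a $\delta$-net in the supremum norm with at most
$$\exp(C\delta^{-1/r})\tag{3.1}$$
elements. Let $\Gamma_l$ be such a net for $\delta_l=4^{-l}/N$, and let $l^*$ be the smallest $l\ge0$ with $\delta_l\le N^{-s}$. Our statistic is
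$$\hat d_{ijk}=\min_{\gamma\in\Gamma_{l^*}}\max\{\hat Q_{ijk}(\gamma),0\}^{1/2}.$$

### 3.2 Construction of the test

With $C_*$ the constant of Theorem A.1, the procedure is:
$$\text{for each }(i,j,k)\in\mathcal M,\text{ reject }H_0^{(ijk)}\text{ if }\hat d_{ijk}>C_*\rho_T.\tag{3.2}$$

The threshold can be understood as follows. For one warp, the quadratic part of the noise in $\hat Q_{ijk}$ has size $\sqrt N/T$. At the resolution of a cell there are about $\exp(N^{1/r})$ different warps, so minimizing over them can inflate this noise by the factor $N^{1/(2r)}$. Balancing against the squared bias $N^{-2s}$ gives the first line of (1.2). In the other two lines, the linear part of the noise dominates.

### 3.3 Formal properties of the test

By Theorem A.1, the intervals $\hat d_{ijk}\pm C_*\rho_T$ cover all aligned distances with probability at least $1-\alpha$, provided that $\log(p/\alpha)\le N^{1/r}$. Thus (3.2) controls the familywise error rate in finite samples. On the same event, it rejects every hypothesis whose aligned distance exceeds $2C_*\rho_T$.

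The harder question is whether the cost of searching over warps can be avoided. Neighbouring warps produce strongly dependent statistics, and a test need not find the best warp. Theorems A.2 and A.3 show that the cost is nevertheless unavoidable.

## 4 Consequences for the comparison of epidemic trends

### 4.1 Lipschitz trends

Khismatullina and Vogt (2020) assume Lipschitz trends, that is, $s=1$. This case always falls in the first line of (1.2), so the following rates for estimating the distance are exact.

| Knowledge of the relative clock | Minimax rate |
|---|---|
| Known (Lepski et al., 1999) | $T^{-2/5}$ |
| Smoothness $r$ | $T^{-2r/(5r+1)}$ |
| Bounded acceleration, $r=2$ | $T^{-4/11}$ |
| Bounded speed only, $r=1$ | $T^{-1/3}$ |

The last entry is the rate for estimating a whole Lipschitz trend. More generally, for $r=1$ and every $s$, it is rate optimal to smooth both series and compute their warping distance. Not even a logarithm can be gained. This contrasts with the $L^1$ norm, a standard example of a hard functional, which can be estimated at the rate $(T\log T)^{-s/(2s+1)}$ (Lepski et al., 1999).

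### 4.2 Discussion

The lower bounds have two sources. In the first line of (1.2), the noise hides the alignment. In the other two lines, the difficulty is to decide whether the alignment respects the slope bound.

Some questions remain open. For testing the exact hypothesis $d=0$, we remove the logarithmic gap only when $r>3$ and $s\le(r+1)/2$. For estimation, a logarithmic gap remains when $r>1$ and $s>(r+1)/2$. The procedure uses the constants in (C1) and (C2). We have not optimized $C_*$ or the computing time, and we report no numerical study.

## A Appendix

Constants $c,C>0$ depend only on the parameters in (C1) and (C2), unless indicated otherwise, and may change from line to line. We write $\|\cdot\|$ for the $L^2$ norm of a function and for the norm of an operator. For $0\le d_0<d_1$, let
$$\mathcal R_T(d_0,d_1)=\inf_\varphi\Big\{\sup_{d(f_1,f_2)\le d_0}\mathbb P(\varphi=1)+\sup_{d(f_1,f_2)\ge d_1}\mathbb P(\varphi=0)\Big\},$$
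where $f_1,f_2\in\mathcal H$ and $\varphi$ ranges over all tests based on $(Y_1,Y_2)$. The value $1$ is the risk of random guessing.

**Theorem A.1.** *There is a constant $C_*$ such that, for all $T\ge1$, $\alpha\in(0,1)$ and $\mathcal M$ with $\log(p/\alpha)\le N^{1/r}$, and all $f_1,\dots,f_n\in\mathcal H$,*
$$\mathbb P\Big(\max_{(i,j,k)\in\mathcal M}\big|\hat d_{ijk}-d_{\mathcal I_k}(f_i,f_j)\big|\le C_*\rho_T\Big)\ge1-\alpha.$$

**Theorem A.2.** *Suppose that $s\le(r+1)/2$ or $r=1$. For every $\varepsilon\in(0,1)$, there is $c_\varepsilon>0$ such that $\mathcal R_T(\varepsilon c_\varepsilon\rho_T,\,c_\varepsilon\rho_T)\to1$ as $T\to\infty$.*

**Theorem A.3.** *(i) For all $s>0$ and $r\ge1$, there is $c>0$ such that $\mathcal R_T(0,\,c\rho_T/\log^5T)\to1$.*

*(ii) If $r>3$ and $s\le(r+1)/2$, there is $c>0$ such that $\mathcal R_T(0,\,c\rho_T)\to1$.*

Theorem A.2 says that below the scale $\rho_T$ the distance cannot be determined even up to a prescribed constant factor. Theorem A.3 concerns trends that agree exactly after alignment. Together with Theorem A.1, they identify the minimax rates.

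**Corollary A.1.** *For all $s$ and $r$, we have $\mathcal R_T(0,3C_*\rho_T)\to0$. If $s\le(r+1)/2$ or $r=1$, then for some $c>0$,*
$$\liminf_{T\to\infty}\ \inf_{\tilde d}\ \sup_{f_1,f_2\in\mathcal H}\mathbb P\big(|\tilde d-d(f_1,f_2)|\ge c\rho_T\big)\ge\tfrac12,$$
*where the infimum is over all estimators. For the remaining $(s,r)$, the same holds with $\rho_T/\log^5T$ in place of $\rho_T$.*

### Proof of Theorem A.1

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $Z$ is standard normal in $\mathbb R^D$ and $B$ is symmetric, then for $x>0$,
$$\mathbb P\big(|Z^\top BZ-\operatorname{tr}B|>C\|B\|(\sqrt{Dx}+x)\big)\le2e^{-x}.\tag{A.1}$$
By a union bound, it suffices to treat one triple with failure probability $\exp(-N^{1/r})$.

*Step 1.* Let $\bar f_i$ be the projection of $f_i$ onto $\mathcal V$, and put $\Delta_\gamma=(\bar f_i-\bar f_j\circ\gamma)\mathbf 1_{\mathcal I_k}$. We have $\|\bar f_i-f_i\|\le CN^{-s}$ and $|f_j(x)-f_j(y)|\le C|x-y|^{\min(s,1)}$. Moreover, $\|g\circ\gamma\|^2\le2\|g\|^2$ for every $g$. Hence
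$$\Big|\min_{\gamma\in\Gamma_{l^*}}\|\Delta_\gamma\|-d_{\mathcal I_k}(f_i,f_j)\Big|\le CN^{-s}.\tag{A.2}$$

Write $(\hat f_i-\hat f_j\circ\gamma)\mathbf 1_{\mathcal I_k}=\Delta_\gamma+A_\gamma Z$, where $Z$ collects the $2\lceil s\rceil N$ standardized noise coefficients. The linear map $A_\gamma$ satisfies $\|A_\gamma\|^2\le3/T$. With $B_\gamma=A_\gamma^*A_\gamma$,
$$\hat Q_{ijk}(\gamma)=\|\Delta_\gamma\|^2+2\langle\Delta_\gamma,A_\gamma Z\rangle+S_\gamma,\qquad S_\gamma=Z^\top B_\gamma Z-\operatorname{tr}B_\gamma.$$
For $D,x,y\ge0$, the bound $|Q-D^2|\le xD+y^2$ implies $|\max(Q,0)^{1/2}-D|\le x+y$. In view of (A.2), it is therefore enough to show that, with the required probability,
$$|\langle\Delta_\gamma,A_\gamma Z\rangle|\le C\|\Delta_\gamma\|\sqrt{N^q/T}\quad\text{and}\quad|S_\gamma|\le CN^q/T\qquad\text{for all }\gamma\in\Gamma_{l^*}.\tag{A.3}$$

*Step 2.* If $q=1$, then (A.3) holds on the event $\{|Z|^2\le CN\}$, which has probability at least $1-e^{-N}$.

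Now let $q<1$. Then $r>1$ and $\max(s,1)/r\le q$, so $\delta_{l^*}^{-1/r}\le CN^q$. The variable $\langle\Delta_\gamma,A_\gamma Z\rangle$ is centred normal with variance at most $3\|\Delta_\gamma\|^2/T$. By (3.1) and a union bound, the first inequality in (A.3) fails with probability at most $\frac12\exp(-N^{1/r})$.

*Step 3.* Let $e\in\mathcal V$ and $\|\gamma-\tilde\gamma\|_\infty\le\delta\le1/N$. Let $M_t$ be the supremum of $|e|$ on cell $t$ and its neighbours. Equivalence of norms on polynomials gives $\sum_tM_t^2\le CN\|e\|^2$, and $|e'|\le CNM_t$ inside cell $t$.

Suppose that $\gamma(x)$ lies in cell $t$. Then $|e(\gamma(x))-e(\tilde\gamma(x))|$ is at most $2M_t$. It is at most $CN\delta M_t$ if $\gamma(x)$ is farther than $\delta$ from the ends of the cell. Integration gives $\|e\circ\gamma-e\circ\tilde\gamma\|^2\le CN\delta\|e\|^2$, and therefore
$$\|B_\gamma-B_{\tilde\gamma}\|\le C\sqrt{N\delta}/T.$$

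Link each element of $\Gamma_l$, $1\le l\le l^*$, to a nearest element of $\Gamma_{l-1}$. Put $x_l=C'4^{l/r}N^{1/r}$. Apply (A.1) with $x_0$ to each $B_\gamma$, $\gamma\in\Gamma_0$, and with $x_l$ to the difference along each link starting in $\Gamma_l$. For large $C'$, the total failure probability is at most $\sum_l2|\Gamma_l|e^{-x_l}\le\frac12\exp(-N^{1/r})$. Outside this event,
$$\max_{\gamma\in\Gamma_{l^*}}|S_\gamma|\le\frac CT\sum_{l=0}^{l^*}2^{-l}\big(\sqrt{Nx_l}+x_l\big)\le\frac CT\big(N^{(r+1)/(2r)}+x_{l^*}\big)\le\frac{CN^q}T,$$
where we used $r>1$. This proves (A.3). ∎

### Preliminaries for the lower bounds

To prove $\mathcal R_T(d_0,d_1)\to1$, it suffices to find two priors on $\mathcal H^2$ with three properties. The null prior is supported on $\{d\le d_0\}$. The alternative prior gives probability $1-o(1)$ to $\{d\ge d_1\}$. The $L^1$ distance between the resulting laws of the data tends to zero.

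Fix $\phi\in C^\infty(\mathbb R)$ with support in $(0,1)$, $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. For $\xi\in[-1,1]^N$, put
$$f_\xi(x)=a\sum_{t=0}^{N-1}\xi_t\,\phi(Nx-t).$$
If $a\le bN^{-s}$ for a sufficiently small constant $b\le1$, then $f_\xi\in\mathcal H$. For $(f_1,f_2)=(f_\xi,f_\zeta)$, the data reduce by sufficiency to independent variables
$$y_t\sim\mathcal N(\mu\xi_t,1),\qquad y'_t\sim\mathcal N(\mu\zeta_t,1),\qquad\mu=a\|\phi\|\sqrt{T/N}.$$
If $s\le(r+1)/2$ or $r=1$, then $q=(r+1)/(2r)$. Since $T\le N^{2s+q}$, we then have
$$\mu^4\le(aN^s)^4N^{-1+1/r}.\tag{A.4}$$

A *ramp* of width $w$ and height $h$ is an interval $[x_0,x_0+w]$ on which $u'(x)=h\,\phi((x-x_0)/w)/(w\int\phi)$. Suppose that $u(0)=u(1)=0$ and that $u'$ vanishes outside finitely many non-overlapping ramps in $[0,1]$. There is $c_\Gamma>0$ such that
$$|h|\le c_\Gamma w^r\text{ for every ramp}\quad\Longrightarrow\quad\mathrm{id}+u\in\Gamma.\tag{A.5}$$
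Indeed, $|u'|\le Cc_\Gamma$. For $r>1$, the derivative $u^{(\lceil r\rceil-1)}$ is a sum of disjointly supported functions, each with Hölder constant at most $Cc_\Gamma$.

### Proof of Theorem A.2 for $r>1$

Take $a=bN^{-s}$ and fix $\delta\in(0,1/10]$.

*Step 1: a random warp.* Let $J=\lfloor r^{-1}\log_2N\rfloor$. We build a binary tree of intervals, starting from $[0,1]$ at level $J$. From an interval of level $j\ge1$ and length $\ell_j$, remove a margin of length $\delta\ell_j/j^2$ at each end, and halve the remainder to obtain two intervals of level $j-1$. The $2^J$ intervals of level $0$ are called leaves. Their total length is at least $1-4\delta$, and $2^{j-J-1}\le\ell_j\le2^{j-J}$.

Set $R_0=1$ and, for $j\ge1$,
$$R_j=\min\big\{j^22^j,\ \lceil c_\Gamma N(\delta\ell_j/j^2)^r\rceil\big\}.$$
Since $N\ge2^{Jr}$ and $r>1$,
$$2^j/R_j\le C_\delta j^{-2}\qquad(1\le j\le J),\tag{A.6}$$
with $C_\delta$ independent of $N$.

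To each interval of level $j\ge1$, attach an independent variable $U$, uniform on $\{0,\dots,R_j-1\}$. Place ramps of heights $U/N$ and $-U/N$ on its left and right margins. By (A.5), the resulting map $\gamma$ belongs to $\Gamma$. On each leaf, it is a translation by a whole number of cells.

Let $S$ be the set of indices of cells contained in a leaf. For large $N$,
$$|S|\ge(1-4\delta)N-2^{J+1}\ge(1-5\delta)N\ge N/2.$$
The warp sends cell $t\in S$ to a cell $\pi(t)$, and $\pi$ is strictly increasing.

*Step 2: the priors.* Under the alternative, all coordinates of $\xi$ and $\zeta$ are independent random signs. Under the null, we draw the same signs and an independent $\gamma$, and then replace $\xi_t$ by $\zeta_{\pi(t)}$ for $t\in S$. Under the null, $f_\xi=f_\zeta\circ\gamma$ on the cells in $S$, so $d\le a\sqrt{20\delta}$.

Under the alternative, fix $\zeta$ and a warp $\gamma$. By the parallelogram law, at least one of the two values of $\xi_t$ makes cell $t$ contribute $a^2/(2N)$ or more to $\|f_\xi-f_\zeta\circ\gamma\|^2$. By Hoeffding's inequality, with probability at least $1-e^{-N/16}$ this happens for at least a quarter of the cells in $S$. In that case $\|f_\xi-f_\zeta\circ\gamma\|\ge a/4$.

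The function $f_\zeta$ has Lipschitz constant at most $CaN$. We take a union bound over a $(c/N)$-net of $\Gamma$, which has $e^{o(N)}$ elements by (3.1). It follows that $d\ge a/5$ with probability tending to one.

*Step 3: the second moment.* Given $\pi$, the likelihood ratio of the null to the alternative is
$$\mathcal L_\pi=\prod_{t\in S}\big\{1+\tanh(\mu y_t)\tanh(\mu y'_{\pi(t)})\big\}.$$
Under the alternative, the hyperbolic tangents are independent and symmetric, with common second moment $v\le\mu^2(1+\mu^2)\le2\mu^2$.

Let $(\tilde\gamma,\tilde\pi)$ be an independent copy of $(\gamma,\pi)$. Expand $\mathcal L_\pi\mathcal L_{\tilde\pi}$ as a sum over pairs of subsets $A,\tilde A\subseteq S$. A term has nonzero expectation only if $A=\tilde A$ and $\pi(A)=\tilde\pi(A)$. As both maps are increasing, this forces $\pi=\tilde\pi$ on $A$. Hence, given the two warps,
$$\mathbb E[\mathcal L_\pi\mathcal L_{\tilde\pi}]=(1+v^2)^{\#\{t\in S:\ \pi(t)=\tilde\pi(t)\}}.$$
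A leaf contains at most $2N^{1-1/r}$ cells. By (A.4), the chi-square divergence between the two laws of the data satisfies
$$\chi^2\le\mathbb E\,e^{\tau O}-1,\qquad\tau=8b^4,\tag{A.7}$$
where $O$ is the number of leaves on which $\gamma=\tilde\gamma$.

*Step 4: the overlap.* Consider an interval of level $j$, and condition on the sum of the differences $U-\tilde U$ over its strict ancestors being $x\in\mathbb Z$. Let $1+w_j(x)$ be the resulting expectation of $e^{\tau O'}$, where $O'$ counts the agreeing leaves within this interval. The two subtrees are conditionally independent, so
$$w_0(x)=(e^\tau-1)\mathbf 1(x=0),\qquad w_j(x)=\mathbb E\big[(2w_{j-1}+w_{j-1}^2)(x+U-\tilde U)\big].$$
This recursion defines $w_j\ge0$ on all of $\mathbb Z$. Put $\sigma_j=2^{-j}\sum_xw_j(x)$. Averaging over $U-\tilde U$ preserves sums, and every atom of $U-\tilde U$ has mass at most $1/R_j$. Therefore
$$\|w_j\|_\infty\le\sigma_j2^j/R_j,\qquad\sigma_{j+1}\le\sigma_j\big(1+\|w_j\|_\infty/2\big).$$

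By (A.6), the sum $G=\sum_{j=0}^J2^j/R_j$ is bounded uniformly in $N$. Choose $b$, depending on $\delta$, so small that $\sigma_0G\le\log2$ for all $N$. Induction gives $\sigma_j\le\sigma_0e^{\sigma_0G}\le2\sigma_0$ for all $j$. By (A.7),
$$\chi^2\le w_J(0)\le2\sigma_0C_\delta J^{-2}\to0.$$
Finally, $a/\rho_T\to b$ and $a\le b\rho_T$. The claim follows with $c_\varepsilon=b/6$ once $\sqrt{20\delta}\le\varepsilon/6$. ∎

### Proof of Theorem A.2 for $r=1$

The bound (A.6) fails for $r=1$, so a different construction is needed. Take $a=bN^{-s}$. Then $\mu\le b$ by (A.4).

*Step 1: random words.* Let $h=\lceil1/\kappa\rceil$, and let $R\ge\max(100,2h)$ be an integer. Define
$$m_j=(j+200)^2,\qquad P_j=m_j^{\,m_{j+1}+1},\qquad K_j=Rm_jP_j,\qquad\ell_0=R,\qquad\ell_{j+1}=K_j\ell_j.$$
Note that $\sum_{j\ge0}1/m_j\le1/199$.

A word of level $j$ is a vector in $[0,1]^{\ell_j}$ and has a type in $\{1,\dots,m_j\}$. The word of level $0$ and type $i$ has all entries equal to $i/m_0$. For $1\le i\le m_{j+1}$, consider the pattern
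$$w_{j,i}(t)=1+\big(\lfloor t/m_j^{\,i}\rfloor\bmod m_j\big),\qquad t\in\mathbb Z.$$
Its period divides $P_j$, and it takes each of its $m_j$ values equally often. To generate a word of level $j+1$ and type $i$, draw $U$ uniformly from $\{0,\dots,P_j-1\}$. Then concatenate $K_j$ independently generated words of level $j$, with types $w_{j,i}(U+t)$, $0\le t<K_j$.

We identify a word $X$ with the function $\sum_tX_t\phi(x-t)$ on $[0,\ell_j]$.

*Step 2: types cannot be distinguished in noise.* Let $\mathbb P_{j,i}$ be the law of $\mu X$ plus standard Gaussian noise, where $X$ is a random word of level $j$ and type $i$. Let $\bar{\mathbb P}_j$ be the average of these laws over $i$. Put $D_i=\mathbb P_{j,i}-\bar{\mathbb P}_j$ and $\eta_j=\max_i\|D_i\|_1$. Then $\eta_0\le b\sqrt R$, and
$$\mathbb P_{j+1,i}=\mathbb E_U\bigotimes_{t=0}^{K_j-1}\big(\bar{\mathbb P}_j+D_{w_{j,i}(U+t)}\big).$$

Expand the product. Every term with exactly one factor $D$ vanishes, because $w_{j,i}(U+t)$ is uniform and $\sum_iD_i=0$. If $K_j\eta_j\le1$, it follows that
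$$\big\|\mathbb P_{j+1,i}-\bar{\mathbb P}_j^{\otimes K_j}\big\|_1\le(1+\eta_j)^{K_j}-1-K_j\eta_j\le(K_j\eta_j)^2.$$
Hence $\eta_{j+1}\le2K_j^2\eta_j^2$. This also holds if $K_j\eta_j>1$, since $\eta_{j+1}\le2$. Iterating,
$$2^{-j}\log\eta_j\le\log(b\sqrt R)+\sum_{l\ge0}2^{-l-1}\log(2K_l^2).$$
The series converges because $\log K_l=O(l^2\log l)$. For $b$ small enough, depending on $R$, we obtain
$$\eta_j\le\exp(-2^j)\quad\text{for all }j.\tag{A.8}$$

*Step 3: words of equal type are close.* Let $F$ and $G$ be any two words of level $j$ and equal type. We claim that there is an increasing bijection $\gamma$ of $[0,\ell_j]$, with slopes in $[1-\kappa,1+\kappa]$, such that $F=G\circ\gamma$ outside a set of measure at most
$$\ell_j\sum_{l<j}\frac{2h}{Rm_l}\le\frac hR\,\ell_j.\tag{A.9}$$

At level $0$, take the identity. At level $j+1$, let $U$ and $U'$ be the offsets of $F$ and $G$. Subword $t$ of $F$ has the same type as subword $t+U-U'$ of $G$. Match these two by induction for $hP_j\le t<K_j-hP_j$, and extend $\gamma$ linearly to the two end pieces. There, its slope differs from $1$ by at most $1/h$. The end pieces form a fraction $2h/(Rm_j)$ of the word, which proves the claim.

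*Step 4: words of different types are far apart.* Define
$$\beta_0=\frac16,\quad\omega_0=\frac1R,\qquad\beta_{j+1}=\beta_j-\frac6{m_j}-3\omega_j,\quad\omega_{j+1}=\frac7{Rm_j}.$$
Our choices ensure that $\beta_j\ge1/10$ for all $j$. Let $F$ and $G$ be any two words of level $j$ and different types. Let $I\subseteq[0,\ell_j]$ be an interval, and let $\gamma:I\to[0,\ell_j]$ have all difference quotients in $[1/2,3/2]$. We claim that
$$\big|\{x\in I:|F(x)-G(\gamma(x))|\ge1/m_0\}\big|\ge\beta_j|I|-\omega_j\ell_j.\tag{A.10}$$

At level $0$, the gap is at least $1/m_0$ wherever the taller word equals its maximum. A word of level $0$ does so on a subset of measure at least $|I'|/2-1$ of any interval $I'$. Whichever word is taller, the slope bounds give a set of $x$ of measure at least $|I|/6-1$.

Now let $F$ and $G$ have level $j+1$. Let $E$ be the set of $x\in I$ for which the subword of $F$ at $x$ and the subword of $G$ at $\gamma(x)$ have the same type. In each word, the types of the subwords cycle through all $m_j$ values in runs of constant length. Call the two run lengths $v<v'$. Then $v'\ge m_jv$ and $v\le P_j\ell_j$.

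Split $I$ into at most $\frac32|I|/v'+2$ intervals $I'$ on which the type in the word with longer runs is constant. In the other word, a given type occupies at most $|I''|/m_j+v$ of any interval $I''$. Allowing for the distortion by $\gamma$, we get $|E\cap I'|\le3|I'|/m_j+2v$. Summing over $I'$,
$$|E|\le6|I|/m_j+4P_j\ell_j.$$

Next, cut $I$ wherever $x$ or $\gamma(x)$ is a multiple of $\ell_j$. This gives at most $3|I|/\ell_j+3$ pieces. On each piece outside $E$, the induction hypothesis applies. The left-hand side of (A.10) is therefore at least
$$\beta_j(|I|-|E|)-\omega_j\ell_j\Big(\frac{3|I|}{\ell_j}+3\Big)\ge\beta_{j+1}|I|-7P_j\ell_j=\beta_{j+1}|I|-\omega_{j+1}\ell_{j+1}.$$
This proves (A.10).

*Step 5: the priors.* Let $j$ be the smallest integer with $2^j\ge2\log N$. Then $\log\ell_j=O(j^3\log j)$, so $\ell_j=o(N)$. Let $\xi$ consist of $\lfloor N/\ell_j\rfloor$ independent words of level $j$ and type $1$, followed by zeros. Generate $\zeta$ independently in the same way, using type $1$ under the null and type $2$ under the alternative.

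By (A.8), the two laws of the data are at $L^1$ distance at most $2N\eta_j\le2/N$. By (A.9), the null satisfies $d\le a\sqrt{h/R}$.

Under the alternative, take any warp and rescale it to $[0,N]$. It maps $I=[0,N/2]$ into $[0,3N/4]$, which avoids the final zeros for large $N$. Cut $I$ as at the end of Step 4, and apply (A.10) to each piece. The gap is at least $1/m_0$ on a set of measure at least $(\beta_j-3\omega_j)N/2-3\ell_j$, which exceeds $N/25$ for large $N$. Thus $d\ge a/(5m_0)$.

Choose $R$ with $\sqrt{h/R}\le\varepsilon/(6m_0)$, and then $b$ as in Step 2. The claim follows with $c_\varepsilon=b/(6m_0)$. ∎

### Proof of Theorem A.3

Steps 1 and 2 prove (i) when $s\le(r+1)/2$ or $r=1$. Step 3 proves (i) in the remaining case, and Step 4 proves (ii).

*Step 1: shifts by half a cell.* Put
$$k=\lceil\log N\rceil,\quad H=4k^2,\quad M=\lceil N^{1-1/r}\rceil,\quad W=3HM,\quad a=bN^{-s}/k,$$
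and let $\psi(x)=\max(1-x^2/H^2,0)^{2k}$. Leibniz's rule, applied to $(1-x/H)^{2k}(1+x/H)^{2k}$, gives
$$\|\psi^{(l)}\|_\infty\le(4k/H)^l=k^{-l}\qquad(0\le l\le k).\tag{A.11}$$

Form $\lfloor N/(3W)\rfloor$ consecutive blocks of $3W$ cells. For large $N$, there are at least $N/(6W)$ of them. The blocks are generated independently, and $\xi$ and $\zeta$ vanish outside their middle thirds. Number the cells of a middle third by $t=0,\dots,W-1$. With independent random signs $\epsilon_i$, define
$$g_\tau(t)=\sum_{i=0}^{M-1}\epsilon_i\,\psi\big(t-\tau-(3i+1)H\big),\qquad0\le\tau\le k/2.$$
For all such $\tau$, the $i$th summand vanishes outside $(3iH,3(i+1)H)$. Set $\xi_t=g_0(t)$ and $\zeta_t=g_{j/2}(t)$. Here $j$ is an independent binomial$(k,1/2)$ variable, conditioned to be even under the null and odd under the alternative.

Under the null, $\zeta$ is a translate of $\xi$ within each block. Ramps of heights $\pm j/(2N)$ on the outer thirds satisfy (A.5) for large $N$, and they give $f_\xi=f_\zeta\circ\gamma$. Thus $d=0$.

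Under the alternative, $\psi$ is evaluated at half-integers in $\zeta$, so
$$\max_t|\zeta_t|\le\psi(1/2)\le1-k/(4H^2).$$
In contrast, $|\xi_t|=1$ for $M$ cells in each block, so $|f_\xi|=a$ on a set of measure at least $1/(36H)$. No warp changes the maximum of $|f_\zeta|$. Hence
$$d\ge\frac{ak}{24H^{5/2}}\ge\frac{c\rho_T}{\log^5T}.$$

*Step 2: the parity of $j$ cannot be detected.* Consider one block. Let $\mathcal L_\tau$ be the likelihood ratio of the data with $(\xi,\zeta)=(g_0,g_\tau)$ relative to pure noise, averaged over the signs. The null and alternative densities differ by
$$D=2^{1-k}\sum_{j=0}^k(-1)^j\binom kj\mathcal L_{j/2}.$$
Put $\Psi(\tau,\tau')=\sum_{t\in\mathbb Z}\psi(t-\tau)\psi(t-\tau')$. Under pure noise,
$$G(\tau,\tau'):=\mathbb E[\mathcal L_\tau\mathcal L_{\tau'}]=\cosh^M\!\big(\mu^2\{\Psi(0,0)+\Psi(\tau,\tau')\}\big).$$
Thus $\mathbb ED^2$ equals $4^{1-k}$ times a mixed finite difference of $G$, of order $k$ and step $1/2$ in each variable. Consequently,
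$$\mathbb ED^2\le4\cdot16^{-k}\sup\big|\partial_\tau^k\partial_{\tau'}^kG\big|.$$

Fix a point $(\tau_0,\tau_0')$. In $\Psi(\tau,\tau')$, replace every factor by its Taylor polynomial of degree $k$ at $\tau_0$ or $\tau_0'$. This leaves the mixed derivative at that point unchanged and turns $G$ into an entire function. By (A.11), each polynomial is bounded by $e$ on the complex disc of radius $k$, and at most $2H$ summands are nonzero.

Since $|\cosh z|\le\exp(|z|^2/2)$, the modified $G$ is bounded on the product of these discs by $\exp(CM\mu^4H^2)$. By (A.4), this is at most $\exp(Cb^4)\le2$ for small $b$. Cauchy's inequality bounds the mixed derivative by $2(k!/k^k)^2\le2$. Hence $\mathbb E|D|\le3\cdot4^{-k}$. Summing over the blocks, the $L^1$ distance between the two laws is at most $3N4^{-k}\to0$.

*Step 3: smoother trends.* Suppose that $r>1$ and $s>(r+1)/2$. Put $\nu=\max(r,s)$ and $h=T^{-1/(2\nu+1)}$, so that $\rho_T=h^\nu$. Fix $\chi\in C^\infty(\mathbb R)$ with support in $(0,1)$, $|\chi'|\le1$ and $\chi'=1$ on $[1/4,1/2]$. With $M=\lfloor1/(4h)\rfloor$, $\omega=bh^{\nu-1}$ and $|\theta_i|\le2$, define
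$$u_\theta(x)=\kappa\Big\{(1-\omega)u_0(x)+\omega h\sum_{i=0}^{M-1}\theta_i\,\chi(x/h-i)\Big\}.$$
Take $f_1(x)=b\{x+u_\theta(x)\}$ and $f_2(x)=bx$. For small $b$, both trends belong to $\mathcal H$, and $[u_\theta]_r\le\Lambda$ by (C2). If all $|\theta_i|\le1$, then also $|u_\theta'|\le\kappa$, so $d=0$.

Let $k=2\lceil\log T\rceil$ and $\theta_i=\cos(\pi J_i/k)/\cos(\pi/k)$. The $J_i$ are independent and uniform on the odd residues modulo $2k$ under the null, and on the even residues under the alternative. Under the null, $|\theta_i|\le1$.

Under the alternative, with probability tending to one, at least $M/(2k)$ indices have $J_i=0$ and hence $\theta_i\ge1+k^{-2}$. Each such index gives an interval of length $h/4$ on which $u_\theta'\ge\kappa(1+\omega k^{-2})$. On this interval, every $u$ with $[u]_1\le\kappa$ satisfies
$$\int(u_\theta-u)^2\ge(\kappa\omega k^{-2})^2(h/4)^3/12.$$
Summing gives $d\ge c\rho_Tk^{-5/2}$.

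The data reduce to independent variables $\mathcal N(\bar\mu\theta_i,1)$, where $\bar\mu=b^2\kappa\|\chi\|\le1/2$ for small $b$. The two laws of $\theta_i$ have the same moments of order less than $k$, because averaging over $k$ equally spaced angles integrates trigonometric polynomials of degree less than $k$ exactly. Expanding both mixture densities in Hermite polynomials bounds their $L^1$ distance by $(\sum_{l\ge k}4/l!)^{1/2}\le(8/k!)^{1/2}$. Since $M(8/k!)^{1/2}\to0$, part (i) follows.

*Step 4: removing the logarithm for $r>3$.* Return to the proof of Theorem A.2 for $r>1$, with $\delta=1/10$. Let $\xi$ and $\zeta$ now vanish outside $S$. Under the alternative, their entries on $S$ are independent signs. Step 2 of that proof used only the cells in $S$, so again $d\ge a/5$ with probability tending to one.

Define an intermediate prior by imposing $\xi_t=\zeta_{\pi(t)}$ for $t\in S_\pi=\{t\in S:\pi(t)\in S\}$. Its likelihood ratio, given $\pi$, is the earlier product restricted to $S_\pi$. The bound (A.7) therefore still holds, and the divergence from the alternative tends to zero.

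Obtain the null prior from the intermediate one by setting $\xi_t=0$ for $t\notin S_\pi$ and $\zeta_t=0$ for $t\notin\pi(S_\pi)$. Then $f_\xi=f_\zeta\circ\gamma$ on all of $[0,1]$, so $d=0$.

Each of the $2^J$ leaves moves by at most $\sum_{j=1}^JR_j\le2J^22^J$ cells. Hence at most $n_0=4J^24^J$ signs have been replaced by zeros. Given $\pi$, these signs are independent of one another and of all other entries. The conditional chi-square divergence of the intermediate law from the null law is therefore at most
$$\cosh^{n_0}(\mu^2)-1\le\exp\big(CN^{-1+3/r}\log^2N\big)-1,$$
where we used (A.4). This tends to zero for $r>3$. Averaging over $\pi$ and using the triangle inequality for the $L^1$ distance proves (ii). ∎

### Proof of Corollary A.1

For the first claim, apply Theorem A.1 and the test (3.2) with $p=1$ and $\alpha=\exp(-N^{1/r})$.

For the others, note that any estimator $\tilde d$ yields the test $\mathbf 1\{\tilde d>(d_0+d_1)/2\}$. Under either hypothesis, this test errs only if $|\tilde d-d|\ge(d_1-d_0)/2$. The maximal probability of that event is therefore at least $\mathcal R_T(d_0,d_1)/2$. Now apply Theorem A.2 with $\varepsilon=1/2$, or Theorem A.3(i). ∎
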